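\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{enumerate}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\Opt}{\mathcal{O}}
\newcommand{\Gop}{\mathscr{G}}
\newcommand{\Lop}{\mathscr{L}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\as}{\alpha^{\star}}

\begin{document}

\title{Minimax ergodic inventory control with uncertain demand and general ordering costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study a continuous-time inventory system in which the drift and the volatility of demand are unknown. They are bounded above and below by positive constants, and may vary in any nonanticipative way within an inventory-dependent set. The ordering cost is lower semicontinuous and locally bounded, with a setup charge on small orders. The holding cost is coercive and polynomially bounded. We show that an $(s,S)$ policy is minimax optimal for the long-run average cost, in expectation and almost surely, and that it is within a constant of minimax optimal on every finite horizon. For a single demand model, this contains and strengthens a theorem of Wei and Yao. An $(s,S)$ policy remains minimax optimal for the average cost if demand must also obey finitely many bounded, strictly feasible time-average constraints. Without such constraints, we also find the limit of the best guaranteed probability of meeting a cost target on the central limit scale. Switching between two $(s,S)$ policies always suffices to approach it, while a single policy may not.
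\end{abstract}

\section{Introduction}
\label{sec:intro}

The starting point of this paper is the work of Wei and Yao \cite{WY}. They proved that an $(s,S)$ policy minimizes the long-run expected average cost when demand is a known inventory-dependent diffusion and the ordering cost is a subadditive, lower semicontinuous function of the order quantity. Their drift is smooth and monotone and their holding cost is convex. Brownian demand had been treated by He et al.\ \cite{HYZ}. Helmes et al.\ \cite{HSZ17,HSZ18} dealt with more general diffusions under continuous costs, and later with random supplies \cite{HSZ24}; see \cite{PS} for a survey. In the models of \cite{WY,HYZ,HSZ17,HSZ18,HSZ24} the inventory is Markov between orders, and its law is known to the manager.

Here we remove both of these premises and keep the general ordering cost. The drift and the volatility, bounded above and below by positive constants as in \cite{WY}, are chosen by an adversary who may use the whole past, including the orders. Smoothness, monotonicity, convexity and subadditivity are dropped. Under Assumptions \ref{ass:coef}--\ref{ass:h} below we prove three results. Theorem \ref{thm:main} shows that an $(s,S)$ policy and a worst-case demand form a saddle point, both almost surely and, up to an additive constant, on every finite horizon. The main theorem of \cite{WY} follows by taking one demand model and dividing by the horizon. Theorem \ref{thm:budget} shows that an $(s,S)$ policy is still minimax optimal when the adversary has bounded, strictly feasible time-average budgets. Theorem \ref{thm:clt}, for the model without budgets, gives the limiting probability with which the manager can guarantee a total cost of at most $\as T+y\sqrt T$, where $\as$ is the minimax average cost. In the model of \cite{WY}, a fixed $(s,S)$ policy attains this limit if and only if all optimal pairs have the same asymptotic variance.

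Robust $(s,S)$-type results are known in discrete time for fixed plus linear ordering costs \cite{BT,CS}, and \cite{BT} uses budgets of uncertainty. In continuous time, the closest ergodic results we know concern singular control, with an uncertain drift \cite{CHS} or an uncertain drift and jump intensity \cite{ADF}. Several of our tools are borrowed. A first-order equation for the derivative of the relative value function is standard in drift control (see \cite{CY}), and bounded approximations of that function are used in \cite{HSZ18}. The adversary in Theorem \ref{thm:budget} follows the ideas of approachability \cite{Bl} and virtual queues \cite{Ne}. Asymptotic bounds on the cost distribution go back to Mandl's work on finite chains \cite{Ma,MR}. Switching between two variances at a threshold appears in \cite{Mc,CEZ}, the limit function in Theorem \ref{thm:clt} has the form of the $G$-normal distribution function \cite{PYY}, and we reach it by the test function method of \cite{Pe}. What has to be added for that theorem is the treatment of two opposing players, whose variances are controlled only on average, through orders with a discontinuous cost.

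The reason for Theorem \ref{thm:main} is simple. Because demand has continuous paths, the inventory passes through every level on its way down. The worst-case relative cost of a descent is therefore a sum over levels, and one demand model is worst for all descents at once. The main work is to handle policies that let the inventory become very large or very small. We do this with an explicit family of bounded subsolutions, and interpolating between them in time gives an error that depends neither on the horizon nor on the initial level. This uniformity is what allows the adversary of Theorem \ref{thm:budget} to change its model repeatedly.

Section \ref{sec:model} describes the model and states the results. Section \ref{sec:LB} establishes a lower bound theorem, from which Theorems \ref{thm:main} and \ref{thm:budget} are derived in Section \ref{sec:proofs}. Theorem \ref{thm:clt} is proved in Section \ref{sec:clt} through a comparison theorem, and Section \ref{sec:conclusion} concludes. The lemmas are proved in the appendices.

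\section{Problem Formulation and Main Results}
\label{sec:model}

\subsection{Inventory Model with Uncertain Demand}

Let $U$ be a compact metric space of demand scenarios. We call $k:\R\times U\to\R$ \emph{regular} if $k(z,u)$ is Borel in $z$, continuous in $u$, and bounded in absolute value by a polynomial in $|z|$. The inventory level is
\begin{equation}
\label{eq:Z}
Z(t)=x-\int_0^t\mu(Z(s),u(s))\dd s-\int_0^t\sigma(Z(s),u(s))\dd B(s)+\sum_{\tau_n\le t}\xi_n,\qquad Z(0-)=x.
\end{equation}

\begin{assumption}
\label{ass:coef}
The functions $\mu$ and $\sigma$ are regular, with $0<\underline\mu\le\mu\le\bar\mu<\infty$ and $0<\underline\sigma\le\sigma\le\bar\sigma<\infty$.
\end{assumption}

A \emph{system} consists of a filtered probability space satisfying the usual conditions, a Brownian motion $B$ for its filtration $(\mathcal F_t)$, a progressively measurable $U$-valued process $u$, stopping times $0\le\tau_1\le\tau_2\le\cdots\le\infty$ tending to infinity, $\mathcal F_{\tau_n}$-measurable quantities $\xi_n>0$, and an adapted solution $Z$ of \eqref{eq:Z}. Thus the scenarios and the orders may react to each other in any nonanticipative way. The $n$th order raises the level from $y_n$ to $z_n=y_n+\xi_n$, simultaneous orders being executed in succession. The cost up to time $t$ is
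\[
C(t)=\int_0^t h(Z(s),u(s))\dd s+\sum_{\tau_n\le t}c(y_n,z_n),\qquad C(0-)=0.
\]

\begin{assumption}
\label{ass:c}
The function $c:\{(y,z):y<z\}\to[0,\infty)$ is lower semicontinuous and bounded on compact subsets of its domain, and $\liminf_{(y,z)\to(z_0,z_0)}c(y,z)>0$ for every $z_0\in\R$.
\end{assumption}

\begin{assumption}
\label{ass:h}
The function $h$ is regular, and $\min_u h(z,u)\to\infty$ as $|z|\to\infty$.
\end{assumption}

In particular, $\underline h:=\inf h$ is finite. The dependence of $h$ on $u$ allows a penalty for implausible scenarios.

The \emph{$(s,S)$ policy} orders up to $S$ whenever the level is at or below $s$, and at no other time. A \emph{feedback} is a Borel map $a:\R\to U$, and $\A$ is the set of feedbacks. Demand \emph{follows} $a$ if $u(t)=a(Z(t))$. Under a feedback, the equation without orders has a weak solution that is unique in law \cite[Section 5.5]{KS}. Concatenating such solutions gives a system in which any of the ordering rules below is played against any of the demand rules below.

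\subsection{Main Results}

Put $\beta=2\mu/\sigma^2$. For $a\in\A$ and regular $k$, let
\[
\Gop^ak(z)=\int_z^\infty\frac{2k(y,a(y))}{\sigma^2(y,a(y))}\exp\Big(-\int_z^y\beta(t,a(t))\dd t\Big)\dd y .
\]
When demand follows $a$, the integral $\int_s^S\Gop^ak$ is the expected accumulation of $k$ while the level falls from $S$ to $s$ (cf.\ \cite[Proposition 2.6]{HSZ17}). This motivates the definitions
\[
\alpha^a(s,S)=\frac{c(s,S)+\int_s^S\Gop^ah}{\int_s^S\Gop^a1},\qquad
\alpha(s,S)=\sup_{a\in\A}\alpha^a(s,S),\qquad
\as=\inf_{s<S}\alpha(s,S).
\]

\begin{lemma}
\label{lem:exist}
Under Assumptions \ref{ass:coef}--\ref{ass:h}, $\as$ is finite and $\Opt:=\{(s,S):s<S,\ \alpha(s,S)=\as\}$ is nonempty and compact. The function $w:=\sup_{a\in\A}\Gop^a(h-\as)$ is locally Lipschitz and polynomially bounded, and $\A^\star:=\{a\in\A:\Gop^a(h-\as)=w\}$ is nonempty.
\end{lemma}

In the theorems, $K$ and $K_x$ are finite constants that depend neither on $T$ nor on the system, except that $K_x$ may depend on the initial level.

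\begin{theorem}
\label{thm:main}
Let Assumptions \ref{ass:coef}--\ref{ass:h} hold, and fix $(s^\star,S^\star)\in\Opt$ and $a^\star\in\A^\star$.
\begin{enumerate}[$(a)$]
\item In every system that uses the $(s^\star,S^\star)$ policy, whatever the demand,
\[
\E C(T)\le\as T+K_x\quad\text{for all }T\ge0,\qquad \limsup_{T\to\infty}C(T)/T\le\as\quad\text{a.s.}
\]
\item In every system where demand follows $a^\star$, whatever the orders,
\[
\E C(T)\ge\as T-K\quad\text{for all }T\ge0,\qquad \liminf_{T\to\infty}C(T)/T\ge\as\quad\text{a.s.}
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Let $U$ be a single point and let $c$ depend only on $z-y$. The assumptions of \cite{WY} then imply ours, because a finite measurable subadditive function on $(0,\infty)$ is bounded above on compact subintervals \cite[Theorem 7.4.1]{HP}. Also, $\alpha(s,S)$ is the cost function used there. Hence Theorem \ref{thm:main} contains \cite[Theorem 1]{WY}. It adds pathwise optimality, and it shows that a policy designed for a known horizon saves at most $K_x+K$ in expectation.
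\end{remark}

The adversary of Theorem \ref{thm:main} may use extreme scenarios all the time. To limit this, take $g=(g_1,\dots,g_d)$, put $G(t)=\int_0^tg(Z(s),u(s))\dd s$, and require
\begin{equation}
\label{eq:budget}
\limsup_{t\to\infty}G_l(t)/t\le0\quad\text{a.s.},\qquad l=1,\dots,d.
\end{equation}
Such budgets can bound the fraction of time spent in disrupted scenarios, the mean square deviation of $(\mu,\sigma)$ from a nominal model, or the mean demand rate.

\begin{assumption}
\label{ass:g}
Each $g_l$ is regular with $|g_l|\le\bar g<\infty$. There are $a_0\in\A$ and $\gamma>0$ such that $g_l(z,a_0(z))\le-\gamma$ for all $z$ and $l$.
\end{assumption}

For $\lambda\in\R_+^d$, let $\as(\lambda)$, $\Opt(\lambda)$ and $\A^\star(\lambda)$ be the objects of Lemma \ref{lem:exist} for the holding cost $h-\lambda\cdot g$.

\begin{theorem}
\label{thm:budget}
Let Assumptions \ref{ass:coef}--\ref{ass:g} hold. Then $\bar\alpha:=\inf_{\lambda\in\R^d_+}\as(\lambda)$ is attained at some $\lambda^\star$. Fix $(s,S)\in\Opt(\lambda^\star)$.
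\begin{enumerate}[$(a)$]
\item Every system that uses the $(s,S)$ policy and satisfies \eqref{eq:budget} has
\[
\limsup_{T\to\infty}\E C(T)/T\le\bar\alpha,\qquad \limsup_{T\to\infty}C(T)/T\le\bar\alpha\quad\text{a.s.}
\]
If $G_l(t)\le0$ for all $l$ and $t$, then $\E C(T)\le\bar\alpha T+K_x$ for all $T\ge0$.
\item There is a demand rule, which selects a feedback at deterministic times from the current value of $G$, with the following property. Whatever the orders, $G_l(t)\le0$ for all $l$ and $t$, and
\[
\E C(T)\ge\bar\alpha T-K(1+T^{2/3})\quad\text{for all }T\ge0,\qquad \liminf_{T\to\infty}C(T)/T\ge\bar\alpha\quad\text{a.s.}
\]
\end{enumerate}
\end{theorem}

So in the long run the manager gains nothing by tracking the adversary's remaining budget.

We return to the model without budgets and consider the distribution of $C(T)$. For $a\in\A^\star$ and $(s,S)\in\Opt$, set
\begin{equation}
\label{eq:v}
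v^a(s,S)=\frac{\int_s^S\Gop^a(\sigma^2w^2)}{\int_s^S\Gop^a1},\qquad
v_+=\min_{\Opt}\sup_{a\in\A^\star}v^a,\qquad
v_-=\max_{\Opt}\inf_{a\in\A^\star}v^a.
\end{equation}
By Lemma \ref{lem:second} below, $v_\pm\in(0,\infty)$ and the outer extrema are attained. Fix pairs $(s_\pm,S_\pm)$ attaining them. Let $\Phi$ be the standard normal distribution function, and define
\[
\Psi(y)=\begin{cases}
\dfrac{2\sqrt{v_-}}{\sqrt{v_+}+\sqrt{v_-}}\,\Phi\big(y/\sqrt{v_-}\big),&y\le0,\\[3mm]
1-\dfrac{2\sqrt{v_+}}{\sqrt{v_+}+\sqrt{v_-}}\,\Phi\big(-y/\sqrt{v_+}\big),&y\ge0.
\end{cases}
\]
Given $b\in\R$ and $T\ge1$, put $t_i=\min(iT^{2/3},T)$. These times divide $[0,T]$ into $\lceil T^{1/3}\rceil$ periods $[t_i,t_{i+1})$, the last of which is taken closed. The \emph{mode} of period $i$ is
\[
e_i=+\quad\text{if }C(t_i-)\le\as t_i+b\sqrt T,\qquad e_i=-\quad\text{otherwise}.
\]

\begin{theorem}
\label{thm:clt}
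Let Assumptions \ref{ass:coef}--\ref{ass:h} hold. There are $a_\pm\in\A^\star$ such that the following holds for all $x,b\in\R$ and every family of systems indexed by $T$ and started at $x$.
\begin{enumerate}[$(a)$]
\item If the $(s_{e_i},S_{e_i})$ policy is used in each period $i$, then, whatever the demand,
\[
\liminf_{T\to\infty}\Prob\big(C(T)\le\as T+y\sqrt T\big)\ge\Psi(b)\quad\text{for all }y>b.
\]
\item If demand follows $a_{e_i}$ in each period $i$, then, whatever the orders,
\[
\limsup_{T\to\infty}\Prob\big(C(T)\le\as T+y\sqrt T\big)\le\Psi(b)\quad\text{for all }y<b.
\]
\end{enumerate}
\end{theorem}

Since $b$ may be taken arbitrarily close to $y$, the best probability that the manager can guarantee tends to $\Psi(y)$. If $\Opt$ is a single pair, no switching occurs, and one stationary policy guarantees this limit for all $y$ at once. For known demand we obtain an exact criterion.

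\begin{corollary}
\label{cor}
Let Assumptions \ref{ass:coef}--\ref{ass:h} hold, let $U$ be a single point, and write $v$ for $v^a$. For each $y$, the supremum of $\Prob(C(T)\le\as T+y\sqrt T)$ over all systems started at $x$ tends to $\Psi(y)$. If $v$ is constant on $\Opt$, every $(s,S)$ policy with $(s,S)\in\Opt$ attains this limit for every $y$. Otherwise no fixed $(s,S)$ policy attains it for any $y$.
\end{corollary}

\begin{remark}
The second case occurs in the model of \cite{WY}. Take $\mu=1$, $\sigma^2=2$ and $h(z)=z^2$, and let an order of size $\xi$ cost $c(\xi)=\min(36+27\xi,288)$. Then $\Gop k(z)=\int_0^\infty k(z+t)e^{-t}\dd t$, and with $\xi=S-s$,
\[
\alpha(s,S)=1+\Big(\frac{s+S}{2}+1\Big)^2+\frac{\xi^2}{12}+\frac{c(\xi)}{\xi}.
\]
Hence $\as=37$, $\Opt=\{(-4,2),(-7,5)\}$ and $w(z)=(z+1)^2-36$. Formula \eqref{eq:v} gives $v(-4,2)=2024.4$ and $v(-7,5)=1430.4$. Each optimal $(s,S)$ policy meets the target $37T$ with limiting probability $1/2$, whereas $\Psi(0)\approx0.543$.
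\end{remark}

\section{A Lower Bound for All Policies}
\label{sec:LB}

In this section we derive an equation for $w$, truncate $w$ to obtain bounded subsolutions, and combine these in Proposition \ref{prop:LB}. From now on Assumptions \ref{ass:coef}--\ref{ass:h} are in force, and $K,m$ denote positive constants that may change from line to line. Put
\[
\underline\beta=2\underline\mu/\bar\sigma^2,\qquad \bar\beta=2\bar\mu/\underline\sigma^2,\qquad \kappa=\underline\beta/2,\qquad \nu=\underline\mu/2.
\]
Since $\underline\beta\le\beta\le\bar\beta$ and $\Gop^a\mu=1$, every $a\in\A$ satisfies
\begin{equation}
\label{eq:G}
\frac1{\bar\mu}\le\Gop^a1\le\frac1{\underline\mu},\qquad
|\Gop^ak(z)|\le\frac2{\underline\sigma^2}\int_z^\infty\max_u|k(y,u)|\,e^{-\underline\beta(y-z)}\dd y.
\end{equation}

Let $\Lop^up(z)=\frac12\sigma^2(z,u)p'(z)-\mu(z,u)p(z)$. If $f'$ is locally Lipschitz, then in every system
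\begin{equation}
\label{eq:Ito}
f(Z(t))=f(x)+\int_0^t\Lop^{u}f'\dd s-\int_0^t\sigma f'\dd B+\sum_{\tau_n\le t}\big(f(z_n)-f(y_n)\big).
\end{equation}
Here and below, integrands are evaluated at $(Z(s),u(s))$. Formula \eqref{eq:Ito} follows from the It\^o--Tanaka and occupation time formulas \cite[Section 3.7]{KS}, applied between orders. As $\sigma\ge\underline\sigma$, the latter formula also shows that $Z$ spends zero time in any Lebesgue null set. Inequalities valid for a.e.\ $z$ may therefore be integrated along $Z$.

Call $z\mapsto U(z)\subseteq U$ a \emph{constraint} if its values are nonempty and compact and $\{z:U(z)\cap O\neq\emptyset\}$ is Borel for each open $O$.

\begin{lemma}
\label{lem:ODE}
Let $U(\cdot)$ be a constraint, let $k$ be regular, and let $\A'$ be the set of feedbacks with $a(z)\in U(z)$ a.e. Then $p=\sup_{a\in\A'}\Gop^ak$ is locally Lipschitz and polynomially bounded. For a polynomially bounded Borel version of $p'$,
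\begin{equation}
\label{eq:ODE}
\max_{u\in U(z)}\{\Lop^up(z)+k(z,u)\}=0\quad\text{for all }z.
\end{equation}
The sets of maximizers form a constraint. A feedback $a\in\A'$ satisfies $\Gop^ak=p$ if and only if $a(z)$ is a maximizer for a.e.\ $z$, and such a feedback exists.
\end{lemma}

Taking $U(z)=U$ and $k=h-\as$, we see that
\[
r(z,u):=\as-h(z,u)-\Lop^uw(z)
\]
is regular and nonnegative, and that $U^\star(z):=\{u:r(z,u)=0\}$ is a constraint. Moreover, $a\in\A^\star$ if and only if $a(z)\in U^\star(z)$ a.e. Define
\[
V(z)=\int_0^zw,\qquad D(y,z)=c(y,z)+V(z)-V(y).
\]

\begin{lemma}
\label{lem:structure}
We have $w(z)\to\infty$ as $|z|\to\infty$. Choose any $R_0\ge1$ and $R$ such that
\begin{equation}
\label{eq:R}
w\ge1\ \text{ and }\ h-\as\ge\nu\ \text{ for }|z|\ge R_0,\qquad R\ge R_0+2\int_{-R_0}^{R_0}(1+|w|).
\end{equation}
Then $D\ge0$ and $\Opt=\{D=0\}\subseteq[-R,R]^2$. There are $c_0,d_0>0$ such that $D(y,z)\ge c_0$ whenever $-R\le y<z\le R$ and $z-y\le d_0$.
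\end{lemma}

We say that a pair $y<z$ is of type I if $[y,z]\subseteq[-R,R]$, of type II if it is not of type I and $[y,z]$ misses $(-R_0,R_0)$, and of type III otherwise. For a pair of type III, $[y,z]$ contains $[R_0,R]$ or $[-R,-R_0]$.

Let $\psi(z)=(e^{\kappa(z-R)}-1)^+$ and $W(z)=\int_{-\infty}^z\psi$. For $z>R$ we have $\psi'=\kappa(\psi+1)$. Since $\kappa\sigma^2/2\le\nu$ and $\mu\ge2\nu$, it follows that
\begin{equation}
\label{eq:psi}
0\le W\le\psi/\kappa,\qquad \Lop^u\psi\le\nu(1-\psi)\quad\text{for all $u$ and all }z\neq R.
\end{equation}
For $\delta\in(0,1]$, define
\[
w_\delta(z)=\begin{cases}
w(-R)\big(1+\bar\beta(z+R)\big)^+,&z<-R,\\
w(z),&|z|\le R,\\
\big(w(z)-\delta\psi(z)\big)^+,&z>R,
\end{cases}
\qquad
\rho_\delta(z)=\begin{cases}1,&z<-R,\\ \min(1,\delta\psi(z)),&z\ge-R,\end{cases}
\]
and put $V_\delta(z)=\int_0^zw_\delta$ and $D_\delta(y,z)=c(y,z)+V_\delta(z)-V_\delta(y)$.

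\begin{lemma}
\label{lem:trunc}
The following statements hold, with $K$ and $m$ depending only on the bounds in Assumption \ref{ass:coef}, on $R$, and on a polynomial bound for $w$.
\begin{enumerate}[$(a)$]
\item The function $w_\delta$ is Lipschitz, and $|w_\delta|+|V_\delta|\le K\log^m(2/\delta)$.
\item $\Lop^uw_\delta+h-\as\ge\nu(\rho_\delta-\delta)$ for a.e.\ $z$ and all $u\in U^\star(z)$.
\item $D_\delta=D$ for type I, $D_\delta(y,z)\ge\int_y^z|w_\delta|$ for type II, and $D_\delta\ge1$ for type III.
\item $0\le V_\delta-V_{2\delta}\le K\log^m(2/\delta)\,\rho_\delta$ for $\delta\le1/2$.
\end{enumerate}
\end{lemma}

Applying \eqref{eq:Ito} to $V$ and to $V_\delta$ gives two identities, valid in every system:
\begin{align}
C(t)-\as t&=-\int_0^tr\dd s-\int_0^t\sigma w\dd B+V(x)-V(Z(t))+\sum_{\tau_n\le t}D(y_n,z_n),\label{eq:id1}\\
C(t)-\as t&=A_\delta(t)-\int_0^t\sigma w_\delta\dd B+V_\delta(x)-V_\delta(Z(t))-\nu\delta t,\label{eq:id2}
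\end{align}
where
\begin{equation}
\label{eq:A}
A_\delta(t)=\int_0^t\big(\Lop^uw_\delta+h-\as+\nu\delta\big)\dd s+\sum_{\tau_n\le t}D_\delta(y_n,z_n).
\end{equation}
While demand follows a feedback in $\A^\star$, the integrand in \eqref{eq:A} is at least $\nu\rho_\delta$, so $A_\delta$ is nondecreasing.

With a fixed $\delta$, identity \eqref{eq:id2} loses $\nu\delta T$. To obtain a bounded loss, we let $\delta$ grow as the horizon approaches and use the surplus $\nu\rho_\delta$ to pay for the change.

\begin{proposition}[Lower Bound Theorem]
\label{prop:LB}
If demand follows some $a^\star\in\A^\star$, then for every $T\ge0$,
\[
C(T)\ge\as T-K+\int_0^TH\dd B\quad\text{a.s.},
\]
for a progressively measurable $H$, depending on $T$, with $|H|\le K\log^m(2+T)$. The constants do not depend on $T$, the system or the initial level, which may be random. Given $k_0<\infty$, the same constants serve for all models with holding cost $h+k$, where $k$ is regular and $|k|\le k_0$.
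\end{proposition}

\begin{proof}
Let $\delta_j=2^{-j}$ and $f_j=V_{\delta_j}$ for $j\ge0$. By Lemma \ref{lem:trunc}$(d)$, there is $K_1\ge1$ such that $L_j=K_1(3/2)^j$ satisfies
\[
0\le f_j-f_{j-1}\le\nu L_j\rho_{\delta_j},\qquad j\ge1.
\]
Put $T_0=0$ and $T_j=L_1+\dots+L_j$. For $t\in[0,T]$, write $T-t=(1-\vartheta)T_{j-1}+\vartheta T_j$ with $\vartheta\in[0,1]$, and set
\[
F(t,z)=(1-\vartheta)f_{j-1}(z)+\vartheta f_j(z).
\]
When $T_{j-1}<T-t<T_j$, we have $\partial_tF=-(f_j-f_{j-1})/L_j\ge-\nu\rho_{\delta_j}$. Since $\rho_{\delta_{j-1}}\ge\rho_{\delta_j}$, Lemma \ref{lem:trunc}$(b)$ gives
\[
\partial_tF+\Lop^u\partial_zF+h-\as\ge-\nu\delta_{j-1}\quad\text{for a.e.\ $z$ and all }u\in U^\star(z).
\]
By Lemma \ref{lem:trunc}$(c)$, $c(y,z)+F(t,z)-F(t,y)\ge0$. The function $F$ is a finite sum of products of an $f_j$ with a Lipschitz function of $t$. Hence \eqref{eq:Ito} and the product rule yield
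\[
C(T)-\as T\ge F(0,x)-F(T,Z(T))-\nu\sum_{j\ge1}L_j\delta_{j-1}-\int_0^T\sigma\,\partial_zF\dd B.
\]
The series converges, $F(0,x)\ge f_0(x)$, and $F(T,\cdot)=f_0$ is bounded. Only indices $j\le K\log(2+T)$ occur in $F$, so Lemma \ref{lem:trunc}$(a)$ gives the bound on $H=-\sigma\partial_zF$.

Finally, replacing $h$ by $h+k$ changes $\as$ by at most $k_0$, and hence, by \eqref{eq:G}, changes $w$ by at most $2k_0/\underline\mu$. So one choice of $R_0$, $R$ and the polynomial bound for $w$ serves for all such $k$.
\end{proof}

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:budget}}
\label{sec:proofs}

For the upper bounds we need moment estimates that are uniform over the demand.

\begin{lemma}
\label{lem:moments}
For each $m\ge1$ and $x$ there is $K_x$ with the following property. If a system started at $x$ has $Z(t)\ge-R$ for all $t\ge0$ and $z_n\le R$ for all $n$, then
\[
\sup_{t\ge0}\E|Z(t)|^m\le K_x,\qquad \E\sup_{0\le t\le T}|Z(t)|^m\le K_x\log^m(2+T).
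\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
$(a)$ Lemma \ref{lem:moments} applies because $-R\le s^\star<S^\star\le R$. Apart from a possible order from $x$ to $S^\star$ at time zero, every order goes from $s^\star$ to $S^\star$ and has $D=0$. Also $r\ge0$, and $V$ is bounded below on $[-R,\infty)$. Thus \eqref{eq:id1} gives
\[
C(t)\le\as t+K_x+M(t),\qquad M(t)=-\int_0^t\sigma w\dd B.
\]
By Lemma \ref{lem:moments}, $\E w^2(Z(t))$ is bounded in $t$. So $M$ is a martingale, which proves the first claim. Moreover, $\int_0^t(1+s)^{-1}\dd M(s)$ is bounded in $L^2$ and converges a.s. Kronecker's lemma gives $M(t)/t\to0$, which proves the second.

$(b)$ The first claim follows by taking expectations in Proposition \ref{prop:LB}. For the second, fix $\delta$ in \eqref{eq:id2}. There $A_\delta\ge0$, and $V_\delta$ and $w_\delta$ are bounded, so $\liminf_{t\to\infty}C(t)/t\ge\as-\nu\delta$ a.s. Now let $\delta\downarrow0$ along a sequence.
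\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:budget}]
The function $\as(\lambda)$ is Lipschitz because $g$ is bounded. Using the feedback $a_0$, we get $\as(\lambda)\ge\underline h+\gamma\sum_l\lambda_l$. Hence a minimizer $\lambda^\star$ exists.

$(a)$ Apply Theorem \ref{thm:main}$(a)$ to the cost $C(T)-\lambda^\star\cdot G(T)$, and add back $\lambda^\star\cdot G(T)$. For the expected average, note that \eqref{eq:budget} and Fatou's lemma give $\limsup_T\E G_l(T)/T\le0$, since $G_l(T)/T$ is bounded.

$(b)$ We first describe the rule. Choose $\bar\lambda\ge3\bar g$ with $\underline h+\gamma\bar\lambda/2\ge\bar\alpha$. For each $\lambda\in[0,\bar\lambda]^d$ with rational coordinates, fix $a^\lambda\in\A^\star(\lambda)$. For $i\ge0$, let $\theta_i=i^{3/2}$ and $\ell_i=\theta_{i+1}-\theta_i\le\frac32\sqrt{i+1}$. At time $\theta_i$, compute the vector $\lambda_i$ with coordinates
\[
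\lambda_{i,l}=\Big(\bar\lambda+\frac{G_l(\theta_i)}{i+1}\Big)^+,
\]
and let $\hat\lambda_i$ be obtained by rounding each coordinate down to a multiple of $1/(i+1)$. On $(\theta_i,\theta_{i+1}]$, demand follows $a_0$ if $\max_l\lambda_{i,l}\ge\bar\lambda/2$, and follows $a^{\hat\lambda_i}$ otherwise.

In the first case every $G_l$ decreases. In the second case, $G_l(\theta_i)<-\bar\lambda(i+1)/2\le-\bar g\ell_i$ for every $l$. By induction, $G_l(t)\le0$ for all $l$ and $t$.

Write $\Delta_i$ for increments over $(\theta_i,\theta_{i+1}]$. We claim that
\begin{equation}
\label{eq:block}
\Delta_iC-\lambda_i\cdot\Delta_iG\ge\bar\alpha\ell_i-K+N_i,\qquad \E[N_i\mid\mathcal F_{\theta_i}]=0,\qquad \E N_i^2\le K(i+1),
\end{equation}
where $N_i$ is $\mathcal F_{\theta_{i+1}}$-measurable. In the first case the left side is at least $(\underline h+\gamma\bar\lambda/2)\ell_i$, and we take $N_i=0$. In the second case, for each of the finitely many values of $\hat\lambda_i$, apply Proposition \ref{prop:LB} from time $\theta_i$ with the holding cost $h-\hat\lambda_i\cdot g$. Its constants are uniform, $\as(\hat\lambda_i)\ge\bar\alpha$, and $|(\lambda_i-\hat\lambda_i)\cdot\Delta_iG|\le d\bar g\ell_i/(i+1)\le K$. This proves \eqref{eq:block}.

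It remains to bound the sum of the terms $\lambda_i\cdot\Delta_iG$. For real $n\ge1$ and $\zeta\in\R^d$, let
\[
\Pi_n(\zeta)=\frac1{2n}\sum_{l=1}^d\big((\zeta_l+n\bar\lambda)^+\big)^2.
\]
Then $\lambda_i=\nabla\Pi_{i+1}(G(\theta_i))$, the gradient of $\Pi_n$ is $(1/n)$-Lipschitz, and $\partial_n\Pi_n\le d\bar\lambda^2/2$. Therefore
\[
\Pi_{i+2}(G(\theta_{i+1}))-\Pi_{i+1}(G(\theta_i))\le\lambda_i\cdot\Delta_iG+\frac{|\Delta_iG|^2}{2(i+1)}+\frac{d\bar\lambda^2}2\le\lambda_i\cdot\Delta_iG+K.
\]
Since $\Pi_n\ge0$, summation gives $\sum_{i<n}\lambda_i\cdot\Delta_iG\ge-K(n+1)$. For $T\in[\theta_n,\theta_{n+1})$ we also have $C(T)-C(\theta_n)\ge-|\underline h|\ell_n$. Together with \eqref{eq:block} and $C(0)\ge0$, these bounds imply
\[
C(T)\ge\bar\alpha T-K(n+1)+\sum_{i<n}N_i,\qquad n\le T^{2/3}.
\]
Taking expectations gives the first bound. Since $\sum_i\E N_i^2/\theta_{i+1}^2<\infty$, the strong law for martingales gives $\theta_n^{-1}\sum_{i<n}N_i\to0$ a.s., and the second bound follows.
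\end{proof}

\section{Proof of Theorem \ref{thm:clt}}
\label{sec:clt}

Identities \eqref{eq:id1} and \eqref{eq:id2} write the centered cost as a martingale, plus a monotone process, plus a small remainder. The monotone process is what the opponent loses by departing from average-optimal behavior. We show that the opponent cannot move the variance of the martingale in its favor without making this loss large. The first step is a saddle point for the variance. We identify the modes $\pm$ with $\pm1$.

\begin{lemma}
\label{lem:second}
Let $e\in\{+,-\}$. Then $v_e\in(0,\infty)$ and the outer extremum in \eqref{eq:v} is attained. There are $a_e\in\A^\star$ and a locally Lipschitz $p_e$, with $p_e$ and a Borel version of $p_e'$ polynomially bounded, such that
\begin{enumerate}[$(a)$]
\item $\Lop^up_e+e(\sigma^2w^2-v_e)\le0$ for all $z$ and all $u\in U^\star(z)$, with equality a.e.\ when $u=a_e(z)$;
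\item $\int_s^Sp_e\ge0$ for $(s,S)\in\Opt$, with equality at every pair attaining the outer extremum.
\end{enumerate}
\end{lemma}

In this section, $\Lambda$ stands for a quantity $K\log^m(2+T)$ that may change from line to line. Its constants do not depend on $T$ or the system, but may depend on $x$, $b$ and the parameters $\varepsilon,\eta$ below. Put $X=(C(T)-\as T)/\sqrt T$.

\begin{proposition}[Comparison Theorem]
\label{prop:comp}
Fix $\iota\in\{1,-1\}$. Suppose that for each $T$,
\[
C(t)-\as t=\iota A(t)+M(t)+\Xi(t),\qquad 0\le t\le T,
\]
where $A$ is adapted, nondecreasing and right-continuous, $A(0-)=\Xi(0-)=0$, and $M$ is a continuous martingale with $M(0)=0$ and $\langle M\rangle(t)=\int_0^tq\dd s$. Let
\[
\tau=T\wedge\inf\{t\ge0:A(t)\ge T^{2/3}\},\qquad I_i=(t_i\wedge\tau,\,t_{i+1}\wedge\tau).
\]
Assume the following.
\begin{enumerate}[$(i)$]
\item $\E\sup_{t\le T}|\Xi(t)|\le\Lambda T^{1/3}$ and $\sup_{t\le T}\E q^2(t)\le\Lambda$.
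\item For every $\eta>0$, all large $T$ and all $i$,
\[
\iota e_i\int_{I_i}(q-v_{e_i})\dd t\ge-\eta(t_{i+1}-t_i)-J_i+N_i,
\]
where $J_i\ge0$, $\E\sum_iJ_i\le\Lambda T^{2/3}$, and $N_i$ is integrable with $\E[N_i\mid\mathcal F_{t_i}]=0$.
\end{enumerate}
Then, for every $\varepsilon>0$,
\begin{equation}
\label{eq:comp}
\limsup_{T\to\infty}\ \iota\Big[\E\Psi\Big(\frac{b-X}{\sqrt\varepsilon}\Big)-\Psi\Big(\frac b{\sqrt{1+\varepsilon}}\Big)\Big]\le0.
\end{equation}
\end{proposition}

\begin{proof}
The function $\Psi$ is $C^2$, with $\Psi''(\zeta)=-\zeta\Psi'(\zeta)/v_\pm$ for $\pm\zeta\ge0$. On $[0,1]\times\R$, put $\phi(t,y)=\Psi\big((b-y)/\sqrt{1+\varepsilon-t}\big)$. Then $\phi_y$ is bounded and nonpositive, and $\phi_t$ and $\phi_{yy}$ are bounded and Lipschitz. With $e=+$ for $y\le b$ and $e=-$ for $y>b$, differentiation gives
\begin{equation}
\label{eq:PDE}
\phi_t+\tfrac12v_e\phi_{yy}=0,\qquad \phi_{yy}=-e|\phi_{yy}|.
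\end{equation}
Let $Y=(\iota A+M)/\sqrt T$. Since $\phi$ decreases in $y$, the increments of $A$ can only decrease $\iota\phi(t/T,Y(t))$. It\^o's formula therefore gives
\begin{equation}
\label{eq:Itophi}
\iota\big[\E\phi(\tau/T,Y(\tau))-\phi(0,0)\big]\le\frac\iota T\,\E\sum_i\int_{I_i}\big(\phi_t+\tfrac12q\phi_{yy}\big)(t/T,Y(t))\dd t.
\end{equation}

On $I_i$ we replace the argument $(t/T,Y(t))$ by $(t_i/T,X_i)$, where $X_i=(C(t_i-)-\as t_i)/\sqrt T$. To bound the error, let $\omega(t)=\min\{1,T^{-1/3}+|Y(t)-X_i|\}$ on $I_i$, and $\omega=0$ outside these intervals. For $t\in I_i$,
\[
\sqrt T\,|Y(t)-X_i|\le|M(t)-M(t_i)|+|\Xi(t_i-)|+\big(A(t)-A(t_i-)\big).
\]
By $(i)$, the first two terms have mean at most $\Lambda T^{1/3}$. The suprema of the last term over the nonempty $I_i$ sum to at most $A(\tau-)\le T^{2/3}$, and each $I_i$ has length at most $T^{2/3}$. Hence $T^{-1}\E\int_0^T\omega\dd t\le\Lambda T^{-1/6}$. By the Cauchy--Schwarz inequality and $\omega^2\le\omega$, the error is at most
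\[
\frac KT\,\E\int_0^T(1+q)\,\omega\dd t\le\Lambda T^{-1/12}.
\]
By \eqref{eq:PDE} and the definition of the mode, the new integrand is $-\pi_ie_i(q-v_{e_i})$, where $\pi_i=\frac12|\phi_{yy}(t_i/T,X_i)|\in[0,K]$ is $\mathcal F_{t_i}$-measurable. So by $(ii)$, the right side of \eqref{eq:Itophi} is at most $K\eta+\Lambda T^{-1/12}$, with $K$ independent of $\eta$. As $\eta$ is arbitrary, the left side has nonpositive upper limit.

It remains to pass from $\tau$ to $T$. Doob's inequality gives $\E\sup_{t\le T}M^2(t)\le\Lambda T$, so $\sup_{t\le T}|M(t)|\le\frac12T^{2/3}$ with probability tending to one. On this event, either $\tau=T$, or both $\iota Y(\tau)$ and $\iota Y(T)$ are at least $\frac12T^{1/6}$. As $\iota y\to\infty$, $\phi(t,y)$ converges to a constant uniformly in $t$. Thus $\E|\phi(\tau/T,Y(\tau))-\phi(1,Y(T))|\to0$. Finally $\E|X-Y(T)|\to0$ by $(i)$, and \eqref{eq:comp} follows.
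\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
Take $a_\pm$ from Lemma \ref{lem:second}. Write $A(I_i)$ for the increase of $A$ over the open interval $I_i$, so that $\sum_iA(I_i)\le T^{2/3}$.

$(a)$ We apply Proposition \ref{prop:comp} to \eqref{eq:id1}, with $\iota=-1$, $A=\int r\dd s$, $M=-\int\sigma w\dd B$ and $q=\sigma^2w^2$. Lemma \ref{lem:moments} applies. An order at the start of a period has $D\le K_x$, because $(y_n,z_n)$ lies in a fixed compact subset of $\{y<z\}$. All other orders in period $i$ go from $s_{e_i}$ to $S_{e_i}$ and have $D=0$. This gives $(i)$.

For $(ii)$, fix $e$ and $\eta$. Let $\Gamma=\Lop^up_e+e(\sigma^2w^2-v_e)$, and put
\[
k_j(z)=\max_{u\in U}\big(\Gamma(z,u)-j\,r(z,u)\big)^+,\qquad j\ge1.
\]
These Borel functions have a common polynomial bound. For fixed $z$ and $\epsilon>0$, the compact sets $\{u:\Gamma-jr\ge\epsilon\}$ decrease in $j$, and their intersection is empty by Lemma \ref{lem:second}$(a)$. Hence $k_j\downarrow0$ pointwise. By Lemma \ref{lem:ODE}, $\tilde p_j=\sup_{a\in\A}\Gop^ak_j\ge0$ satisfies $\Lop^u\tilde p_j\le-k_j$ for all $u$. By \eqref{eq:G} and dominated convergence, we can fix $j$ so large that the average $\bar p$ of $\tilde p_j$ over $[s_e,S_e]$ is at most $\eta/\bar\mu$. Then $P_e(z)=\int_0^z(p_e+\tilde p_j-\bar p)$ satisfies
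\[
P_e(S_e)=P_e(s_e),\qquad \Lop^uP_e'+e(\sigma^2w^2-v_e)\le jr+\eta\quad\text{for all }u\in U.
\]
We may use the same $j$ for both modes. Orders during $I_i$ do not change $P_{e_i}(Z)$. So \eqref{eq:Ito}, applied to $P_{e_i}$ on $I_i$, gives the inequality in $(ii)$ with
\[
J_i=jA(I_i)+2\max_e\sup_{t\le T}|P_e(Z(t))|,\qquad N_i=\int_{I_i}\sigma P_{e_i}'\dd B.
\]
The requirements on $J_i$ and $N_i$ follow from Lemma \ref{lem:moments}. Thus \eqref{eq:comp} holds with $\iota=-1$. For $y>b$,
\[
\Prob(X\le y)\ge\E\Psi\Big(\frac{b-X}{\sqrt\varepsilon}\Big)-\Psi\Big(\frac{b-y}{\sqrt\varepsilon}\Big).
\]
Letting $T\to\infty$ and then $\varepsilon\downarrow0$ proves $(a)$.

$(b)$ We apply Proposition \ref{prop:comp} to \eqref{eq:id2}, with $\delta=1/T$, $\iota=1$, $A=A_\delta$, $M=-\int\sigma w_\delta\dd B$ and $q=\sigma^2w_\delta^2$. Lemma \ref{lem:trunc}$(a)$ gives $(i)$.

For $(ii)$, fix $e$ and $\eta$, and put $p=p_e+\eta/\bar\mu$. By Lemma \ref{lem:second},
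\begin{equation}
\label{eq:p}
\Lop^up+e(\sigma^2w^2-v_e)\ge-\eta\ \text{ a.e.\ for }u=a_e(z),\qquad \int_s^Sp>0\ \text{ for }(s,S)\in\Opt.
\end{equation}
Define $L$ by $\delta\psi(L+1)=1/2$. For large $T$ we have $R<L\le\Lambda$ and $\delta\psi(L)\ge\frac14\exp(-\kappa)$. Let $\chi$ be the continuous function that equals $1$ on $[-R,L]$, vanishes outside $[-R-1/(2\bar\beta),L+1]$, and is linear on the two remaining intervals. Put $P_e(z)=\int_0^z\chi p$, so that $|P_e|+|P_e'|+|P_e''|\le\Lambda$ a.e. We claim that
\begin{align}
\Lop^uP_e'+e(\sigma^2w_\delta^2-v_e)&\ge-\eta-\Lambda\rho_\delta\quad\text{a.e.\ for }u=a_e(z),\label{eq:run}\\
P_e(z)-P_e(y)&\ge-\Lambda D_\delta(y,z)\quad\text{for }y<z.\label{eq:jump}
\end{align}

On $[-R,L]$ we have $\chi=1$ and $|w_\delta^2-w^2|\le2|w|\delta\psi\le\Lambda\rho_\delta$, so \eqref{eq:run} follows from \eqref{eq:p}. Elsewhere $\rho_\delta\ge\frac14\exp(-\kappa)$, and the left side of \eqref{eq:run} is at least $-\Lambda$.

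For \eqref{eq:jump}, first consider pairs of type I. Those with $z-y\ge d_0$ and $\int_y^zp\le0$ form a compact set, which misses $\Opt$ by \eqref{eq:p}. On this set the lower semicontinuous function $D$ is bounded away from zero. For $z-y\le d_0$ we have $D\ge c_0$. As $\int_y^zp$ is bounded, \eqref{eq:jump} holds for type I. For type II, note that $w_\delta\ge1/2$ wherever $\chi>0$ outside $(-R_0,R_0)$. Hence $|\chi p|\le\Lambda|w_\delta|$ on $[y,z]$, and Lemma \ref{lem:trunc}$(c)$ applies. For type III, use $D_\delta\ge1$ and $|P_e|\le\Lambda$.

Now apply \eqref{eq:Ito} to $P_{e_i}$ on $I_i$. By \eqref{eq:A}, the increase $A(I_i)$ dominates both $\nu\int_{I_i}\rho_\delta\dd t$ and the sum of $D_\delta$ over the orders in $I_i$. So \eqref{eq:run} and \eqref{eq:jump} give $(ii)$ with
\[
J_i=\Lambda\big(1+A(I_i)\big),\qquad N_i=-\int_{I_i}\sigma P_{e_i}'\dd B.
\]
Thus \eqref{eq:comp} holds with $\iota=1$. For $y<b$,
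\[
\Psi\Big(\frac{b-y}{\sqrt\varepsilon}\Big)\Prob(X\le y)\le\E\Psi\Big(\frac{b-X}{\sqrt\varepsilon}\Big).
\]
Letting $T\to\infty$ and then $\varepsilon\downarrow0$ proves $(b)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Theorem \ref{thm:clt}$(b)$ now applies to every system. Letting $b\downarrow y$ there, and $b\uparrow y$ in part $(a)$, gives the limit $\Psi(y)$.

Fix $(s,S)\in\Opt$ and increase $c$ by one at every other pair. This preserves Assumption \ref{ass:c}, $\as$ and $w$, and it makes $(s,S)$ the only optimal pair. It changes the cost of the $(s,S)$ policy by at most one. The two parts of Theorem \ref{thm:clt} then show that this policy has limiting probability $\Phi(y/\sqrt{v(s,S)})$. If $v$ is constant on $\Opt$, this equals $\Psi(y)$.

Otherwise $v_+<v_-$ and $v_+\le v(s,S)\le v_-$. The definition of $\Psi$ gives
\[
\Psi(y)>\Phi\big(y/\sqrt{v_\pm}\big)\ge\Phi\big(y/\sqrt{v(s,S)}\big)\quad\text{for }\pm y\ge0.
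\]
For a pair outside $\Opt$, the renewal reward theorem gives $C(T)/T\to\alpha(s,S)>\as$ a.s., so the limiting probability is $0<\Psi(y)$.
\end{proof}

\section{Concluding Remarks}
\label{sec:conclusion}

Under Assumptions \ref{ass:coef}--\ref{ass:h}, the optimality of $(s,S)$ policies for general ordering costs survives in minimax form when demand is neither Markov nor known. It also survives time-average budgets satisfying Assumption \ref{ass:g}. On the central limit scale, a second policy may be needed when the optimal pair is not unique. We have kept the coefficient bounds of \cite{WY}, so the unbounded coefficients and finite boundaries allowed in \cite{HSZ18} are not covered. We do not claim that the exponent $2/3$ in Theorem \ref{thm:budget} is sharp.

\appendix

\section{Proof of Lemma \ref{lem:ODE}}

We use the measurable maximum theorem \cite[Theorem 18.19]{AB} in the following form. If a function is Borel in $z$ and continuous in $u$, then its maximum over a constraint is Borel, and its sets of maximizers form a constraint that admits a Borel selection.

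Put $\tilde k=2k/\sigma^2$. Choose $m$ with $|\tilde k|\le K(1+|z|)^m$, and $\ell\ge1$ with $m/\ell<\underline\beta$. On the Banach space of continuous functions with finite norm $\sup_z|p(z)|/(\ell+|z|)^m$, define
\[
\mathscr Tp(z)=\int_z^\infty e^{-\bar\beta(y-z)}\max_{u\in U(y)}\big\{(\bar\beta-\beta(y,u))p(y)+\tilde k(y,u)\big\}\dd y.
\]
For $t\ge0$ we have $(\ell+|z+t|)^m\le(\ell+|z|)^me^{mt/\ell}$. Hence $\mathscr T$ maps the space into itself, with Lipschitz constant at most $(\bar\beta-\underline\beta)/(\bar\beta-m/\ell)<1$. Its fixed point $p$ is locally Lipschitz and satisfies
\[
p'(z)=\min_{u\in U(z)}\{\beta(z,u)p(z)-\tilde k(z,u)\}\quad\text{a.e.}
\]
Take the right side as the version of $p'$. Since $\Lop^up+k=\frac12\sigma^2(p'-\beta p+\tilde k)$, we obtain \eqref{eq:ODE}.

For $a\in\A'$, integration by parts and the polynomial bound on $p$ give
\[
p(z)-\Gop^ak(z)=\int_z^\infty\big(\beta p-\tilde k-p'\big)(y,a(y))\exp\Big(-\int_z^y\beta(t,a(t))\dd t\Big)\dd y.
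\]
The integrand is nonnegative a.e. The integral vanishes for all $z$ exactly when $a$ is a maximizer a.e., and a Borel maximizer exists. So $p=\sup_{a\in\A'}\Gop^ak$, and all the claims follow. \qed

\section{Proofs of Lemmas \ref{lem:exist} and \ref{lem:structure}}

By \eqref{eq:G}, $\underline h\le\alpha(s,S)<\infty$, so $\as$ is finite. The claims on $w$ and $\A^\star$ in Lemma \ref{lem:exist} follow from Lemma \ref{lem:ODE}. Since one feedback attains $w$ at all levels,
\[
D(s,S)=\max_{a\in\A}\Big\{\big(\alpha^a(s,S)-\as\big)\int_s^S\Gop^a1\Big\}.
\]
Together with \eqref{eq:G} and $\alpha(s,S)\ge\as$, this gives
\begin{equation}
\label{eq:sandwich}
\frac{\alpha(s,S)-\as}{\bar\mu}\le\frac{D(s,S)}{S-s}\le\frac{\alpha(s,S)-\as}{\underline\mu}.
\end{equation}
Thus $D\ge0$, $\Opt=\{D=0\}$, and $\inf_{y<z}D(y,z)/(z-y)=0$.

Fix any $a\in\A$. The number $\Gop^a(h-\as)(z)$ is the mean of $(h-\as)/\mu$ under a probability density on $(z,\infty)$ that gives mass at least $1-e^{-\underline\beta}$ to $(z,z+1)$. The function $(h-\as)/\mu$ is bounded below and tends to infinity as $|z|\to\infty$. Hence $w(z)\to\infty$, and we may choose $R_0$ and $R$ as in \eqref{eq:R}.

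Let $I=\int_{-R_0}^{R_0}(1+|w|)$. For type II, $D(y,z)\ge z-y$. For type III, $z-y\ge R-R_0\ge2I$, so $D(y,z)\ge z-y-I\ge(z-y)/2$. By Assumption \ref{ass:c} and the compactness of $[-R,R]$, $c$ is bounded away from zero on all sufficiently short pairs of type I. Since $w$ is bounded on $[-R,R]$, this gives $c_0$ and $d_0$.

Consequently, $D(y,z)/(z-y)$ is bounded away from zero outside the compact set of type I pairs with $z-y\ge d_0$. On that set it is lower semicontinuous, so it attains its infimum $0$, and its zero set is compact. \qed

\section{Proof of Lemma \ref{lem:trunc}}

$(a)$ The function $w_\delta$ is continuous, locally Lipschitz, and zero for $z\le-R-1/\bar\beta$. For $z>R$, $w_\delta(z)>0$ requires $\delta\psi(z)<w(z)\le K(1+z)^m$, and hence $z\le K\log(2/\delta)$. The bounds now follow from the polynomial bound on $w$.

$(b)$ On $(-R-1/\bar\beta,-R)$ we have $\Lop^uw_\delta\ge w(-R)(\underline\sigma^2\bar\beta/2-\bar\mu)=0$, and further to the left $\Lop^uw_\delta=0$. As $h-\as\ge\nu$ there, the claim holds for $z<-R$. On $[-R,R]$ the left side is $-r=0$, and $\rho_\delta=0$. On $\{z>R:w>\delta\psi\}$ the left side is $-\delta\Lop^u\psi\ge\nu(\delta\psi-\delta)$ by \eqref{eq:psi}. On the rest of $(R,\infty)$ we have $w_\delta=0$, hence $w_\delta'=0$ a.e., and the left side is $h-\as\ge\nu$.

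$(c)$ We have $w_\delta=w$ on $[-R,R]$ and $w_\delta\ge0$ outside $(-R_0,R_0)$. This settles types I and II. For type III, \eqref{eq:R} gives $\int_y^zw_\delta\ge R-R_0-\int_{-R_0}^{R_0}|w|\ge1$.

$(d)$ Since $0\le w_\delta-w_{2\delta}\le\delta\psi$, \eqref{eq:psi} gives $0\le V_\delta-V_{2\delta}\le\delta W\le\delta\psi/\kappa$. Use this bound where $\delta\psi\le1$, and part $(a)$ elsewhere. \qed

\section{Proof of Lemma \ref{lem:moments}}

Orders do not change $W(Z)$, because $W=0$ on $(-\infty,R]$. By \eqref{eq:psi}, $\Lop^uW'\le\nu-\nu\kappa W$ a.e. Applying \eqref{eq:Ito} and the product rule to $e^{\nu\kappa t}W(Z(t))$, then localizing and using Fatou's lemma, we get $\E W(Z(t))\le W(x)+1/\kappa$. Also, $W(Z(t))+\nu(T-t)$ is a nonnegative supermartingale on $[0,T]$, so
\[
\Prob\Big(\sup_{t\le T}Z(t)>z\Big)\le\frac{W(x)+\nu T}{W(z)},\qquad z>R.
\]
Both claims follow, since $Z\ge-R$ and $W(z)\sim e^{\kappa(z-R)}/\kappa$ as $z\to\infty$. \qed

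\section{Proof of Lemma \ref{lem:second}}

For $(s,S)\in\Opt$, put $\bar v(s,S)=\sup_{a\in\A^\star}e\,v^a(s,S)$, and for now define $v_e$ by $ev_e=\inf_{\Opt}\bar v$. This number is finite by \eqref{eq:G} and the compactness of $\Opt$. Apply Lemma \ref{lem:ODE} with the constraint $U^\star(\cdot)$ and $k=e(\sigma^2w^2-v_e)$. It gives $p_e$ and $a_e\in\A^\star$ that satisfy $(a)$, with $p_e=\Gop^{a_e}k$. As in \eqref{eq:sandwich},
\[
\frac{\bar v(s,S)-ev_e}{\bar\mu}\le\frac1{S-s}\int_s^Sp_e\le\frac{\bar v(s,S)-ev_e}{\underline\mu},\qquad (s,S)\in\Opt.
\]
The middle term is continuous on the compact set $\Opt$ and has infimum zero. So it vanishes somewhere, and it does so exactly where $\bar v$ attains its infimum. This proves the attainment and $(b)$. At such a pair, $\int_s^S\Gop^{a_e}k=0$, that is, $v_e=v^{a_e}(s,S)$. This is positive because $w\ge1$ on $[R_0,\infty)$. \qed

\begin{thebibliography}{99}

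\bibitem{AB} C. D. Aliprantis and K. C. Border. \emph{Infinite Dimensional Analysis}. Springer, third edition, 2006.

\bibitem{ADF} A. Azze, B. D'Auria, and G. Ferrari. Robust ergodic control of jump-diffusion systems under drift and intensity uncertainty. arXiv:2605.24646, 2026.

\bibitem{BT} D. Bertsimas and A. Thiele. A robust optimization approach to inventory theory. \emph{Operations Research}, 54:150--168, 2006.

\bibitem{Bl} D. Blackwell. An analog of the minimax theorem for vector payoffs. \emph{Pacific Journal of Mathematics}, 6:1--8, 1956.

\bibitem{CY} P. Cao and D. Yao. Optimal drift rate control and impulse control for a stochastic inventory/production system. \emph{SIAM Journal on Control and Optimization}, 56:1856--1883, 2018.

\bibitem{CS} X. Chen and P. Sun. Optimal structural policies for ambiguity and risk averse inventory and pricing models. \emph{SIAM Journal on Control and Optimization}, 50:133--146, 2012.

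\bibitem{CEZ} Z. Chen, L. G. Epstein, and G. Zhang. A central limit theorem, loss aversion and multi-armed bandits. arXiv:2106.05472, 2021.

\bibitem{CHS} A. Cohen, A. Hening, and C. Sun. Optimal ergodic harvesting under ambiguity. arXiv:2104.10626, 2021.

\bibitem{HYZ} S. He, D. Yao, and H. Zhang. Optimal ordering policy for inventory systems with quantity-dependent setup costs. \emph{Mathematics of Operations Research}, 42:979--1006, 2017.

\bibitem{HSZ17} K. L. Helmes, R. H. Stockbridge, and C. Zhu. Continuous inventory models of diffusion type: long-term average cost criterion. \emph{Annals of Applied Probability}, 27:1831--1885, 2017.

\bibitem{HSZ18} K. L. Helmes, R. H. Stockbridge, and C. Zhu. A weak convergence approach to inventory control using a long-term average criterion. \emph{Advances in Applied Probability}, 50:1032--1074, 2018.

\bibitem{HSZ24} K. L. Helmes, R. H. Stockbridge, and C. Zhu. Single-item continuous-review inventory models with random supplies. arXiv:2402.03515, 2024.

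\bibitem{HP} E. Hille and R. S. Phillips. \emph{Functional Analysis and Semi-Groups}. American Mathematical Society, 1957.

\bibitem{KS} I. Karatzas and S. E. Shreve. \emph{Brownian Motion and Stochastic Calculus}. Springer, second edition, 1991.

\bibitem{Ma} P. Mandl. Estimation and control in Markov chains. \emph{Advances in Applied Probability}, 6:40--60, 1974.

\bibitem{MR} P. Mandl and M. R. Romera Ayll\'on. On controlled Markov processes with average cost criterion. \emph{Kybernetika}, 23(6), 1987.

\bibitem{Mc} J. M. McNamara. Optimal control of the diffusion coefficient of a simple diffusion process. \emph{Mathematics of Operations Research}, 8:373--380, 1983.

\bibitem{Ne} M. J. Neely. \emph{Stochastic Network Optimization with Application to Communication and Queueing Systems}. Morgan \& Claypool, 2010.

\bibitem{Pe} S. Peng. \emph{Nonlinear Expectations and Stochastic Calculus under Uncertainty}. Springer, 2019.

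\bibitem{PYY} S. Peng, S. Yang, and J. Yao. Improving value-at-risk prediction under model uncertainty. \emph{Journal of Financial Econometrics}, 21:228--259, 2023.

\bibitem{PS} S. C. Perera and S. P. Sethi. A survey of stochastic inventory models with fixed costs: optimality of $(s,S)$ and $(s,S)$-type policies---continuous-time case. \emph{Production and Operations Management}, 32:154--169, 2023.

\bibitem{WY} B. Wei and D. Yao. Ergodic inventory control with diffusion demand and general ordering costs. arXiv:2012.02912, 2020.

\end{thebibliography}

\end{document}
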